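# The optimal order of first-order methods for SC¹ functions with known minimum value

Claude

*Autonomous unpublished manuscript*

**Abstract**

We count the evaluations of $(f,\nabla f)$ needed to locate, within $\varepsilon$, the minimizer of a strongly convex $SC^1$ function on $\mathbb R^n$ whose minimum value is known and whose gradient is strongly semismooth at the minimizer. With $n$ and the constants of the class fixed, the number is $n\log_2\ln(1/\varepsilon)+O(1)$, for deterministic and randomized methods alike. Hence $n$-step quadratic convergence cannot be improved on this class. If the minimum value is unknown, or only gradients are available, a conjugate direction method attains the same bound with $n+1$ in place of $n$.

*Keywords:* Semismoothness; Merit function; Conjugate directions; Oracle complexity; Order of convergence

## 1. Introduction

Complementarity problems are often solved by minimizing a merit function that is differentiable once but not twice. Let $\mathcal K^n$ be the second-order cone and let $F,G:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. The second-order cone complementarity problem asks for $x$ with

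$$F(x)\in\mathcal K^n,\qquad G(x)\in\mathcal K^n,\qquad \langle F(x),G(x)\rangle=0. \tag{1}$$

Its solutions are the zeros of the Fischer–Burmeister merit function

$$f(x):=\tfrac12\|\phi_{\rm FB}(F(x),G(x))\|^2,\qquad \phi_{\rm FB}(a,b):=(a^2+b^2)^{1/2}-a-b, \tag{2}$$

where powers are taken in the Jordan algebra of $\mathcal K^n$. Chen and Tseng [6] proved that $\|\phi_{\rm FB}\|^2$ is continuously differentiable. Chen, Sun and Sun [5] showed that it has a Lipschitz gradient ($LC^1$) and a semismooth gradient ($SC^1$). They offered the first property as a basis for conjugate gradient methods, and the second for the semismooth Newton method [14].

This leaves the question of what the $SC^1$ property is worth to methods that, like conjugate gradients, see only values and gradients. On strongly convex $LC^1$ functions such methods converge at best linearly in the worst case [12]. On smooth functions with a positive definite Hessian, restarted conjugate gradients converge $n$-step quadratically [7]. One can do better there by reusing a difference Hessian: $2n$ gradients give order $n+1$, so $O(n/\log n)$ evaluations double the number of correct digits [2].

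For semismooth mappings, the classical superlinear results on secant methods assume differentiability at the solution [9], a single variable, or a composite structure [13,15]. The work closest to ours is that of Charisopoulos and Davis [4]. For sharp semismooth functions with known minimum value, their method takes a superlinear step with at most $n$ subgradients. Applied to $\sqrt f$, it already yields the upper bound in (3) below. We know of no matching lower bound. Optimal orders over all methods are classical for smooth scalar equations [3], while the recent lower bound [11] concerns BFGS alone.

The purpose of this paper is to prove the matching lower bound. We consider a normalized class of strongly convex $SC^1$ functions with minimum value zero, whose gradients are semismooth of order $\gamma\in(0,1]$ at the minimizer. For fixed $n$ and $\gamma$, we show that the number of evaluations needed to reach accuracy $\varepsilon$ is

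$$n\log_{1+\gamma}\ln(1/\varepsilon)+O(1). \tag{3}$$

The lower bound holds for every first-order method, with unlimited memory and randomization. Thus the factor $\log n$ that can be gained on smooth functions is lost on $SC^1$ functions. The bound concerns the class; we do not claim that the particular functions (2) are this hard.

We also give conjugate direction methods that do not need the minimum value and use $n+1$ evaluations per cycle. One needs only quadratic growth at the minimizer, without convexity. The other needs local strong convexity but uses no function values. Both rest on Euler's identity for homogeneous functions, whose use in minimization goes back to Jacobson and Oksman [10].

## 2. Preliminaries

A locally Lipschitz mapping $H$ is *semismooth* at $x^*$ if it is directionally differentiable there and

$$H(x)-H(x^*)-V(x-x^*)=o(\|x-x^*\|),$$

uniformly for $V$ in the Clarke Jacobian $\partial H(x)$. It is semismooth *of order* $\gamma\in(0,1]$ if the remainder is $O(\|x-x^*\|^{1+\gamma})$, and *strongly* semismooth if this holds with $\gamma=1$.

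Let $f$ be continuously differentiable near a local minimizer $x^*$. Put $f^*:=f(x^*)$ and

$$E(x):=\langle\nabla f(x),x-x^*\rangle-2(f(x)-f^*).$$

We use the following conditions for $x$ near $x^*$:

$$\|\nabla f(x)\|\le L\|x-x^*\|,\qquad f(x)-f^*\ge\tfrac\mu2\|x-x^*\|^2, \tag{4}$$

$$|E(x)|\le\omega(\|x-x^*\|)\,\|x-x^*\|^2. \tag{5}$$

Here $0<\mu\le L$, and $\omega$ is nondecreasing with $\omega(0+)=0$.

**Property 2.1.**

(a) *If $\nabla f$ is semismooth at $x^*$, then there is such an $\omega$ for which $E$ is $r\omega(r)$-Lipschitz on the ball of radius $r$ about $x^*$, for all small $r$. In particular, (5) holds.*

(b) *If $f=\frac12\|\Phi\|^2$, where $\Phi(x^*)=0$ and $\Phi$ is semismooth at $x^*$, then (5) and the first inequality in (4) hold.*

*In both cases, semismoothness of order $\gamma$ gives $\omega(r)=O(r^\gamma)$.*

**Proof.** (a) The Hessian exists and is symmetric almost everywhere, and there $\nabla E(x)=\nabla^2f(x)(x-x^*)-\nabla f(x)$. Also $E(x^*)=0$.

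(b) For $V\in\partial\Phi(x)$ we have $\nabla f(x)=V^{\rm T}\Phi(x)$, so $E(x)=\langle\Phi(x),V(x-x^*)-\Phi(x)\rangle$. □

Let $\mathcal F_\gamma$ be the class of $C^1$ functions $f:\mathbb R^n\to\mathbb R$ that attain the minimum value $0$ at a point $x^*$ with $\|x^*\|\le1$, are $C^2$ away from $x^*$, and satisfy

$$\|\nabla^2f(x)-I\|\le\tfrac19,\qquad \|\nabla f(x)-\nabla^2f(x)(x-x^*)\|\le\|x-x^*\|^{1+\gamma}\qquad(x\ne x^*). \tag{6}$$

By (6), the $t$-derivative of $\nabla f(x^*+tu)/t$ is $O(t^{\gamma-1})$, so $\nabla f$ is directionally differentiable at $x^*$. Hence these functions are strongly convex and $SC^1$, and their gradients are semismooth of order $\gamma$ at $x^*$.

A *first-order method* produces query points $x_1,x_2,\ldots$. Each $x_{k+1}$ is a Borel function of a random seed and the answers $(f(x_j),\nabla f(x_j))$, $j\le k$. Every evaluation is counted, including those made in line searches.

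## 3. Main results

We first give the methods and then prove the lower bound.

Given $x$ and $t>0$, a *cycle* starts with $s_0=0$. For $i=1,\ldots,n$, it chooses a unit vector $d_i$ orthogonal to $u_1,\ldots,u_{i-1}$, sets $p_i:=x+td_i$, and computes $(u_i,r_i)$ by one of three rules:

$$
\begin{array}{lll}
\text{(A)}& u_i=\nabla f(p_i)/t, & r_i=\langle\nabla f(p_i),d_i\rangle-2(f(p_i)-f^*)/t;\\[2pt]
\text{(B)}& u_i=(\nabla f(p_i)-\nabla f(x))/t, & r_i=\langle\nabla f(p_i),d_i\rangle-2(f(p_i)-f(x))/t;\\[2pt]
\text{(C)}& u_i=(\nabla f(p_i)-\nabla f(x))/t, & r_i=-\langle\nabla f(x),d_i\rangle.
\end{array}
$$

It then sets

$$s_i:=s_{i-1}+\frac{r_i-\langle u_i,s_{i-1}\rangle}{\langle u_i,d_i\rangle}\,d_i.$$

The output is $x^+:=x+s_n$. Rule (A) costs $n$ evaluations per cycle, and the others cost $n+1$. For a strictly convex quadratic, rule (C) is the classical conjugate direction method.

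**Lemma 3.1.** *If $\|u_i\|\le2L$ and $\langle u_i,d_i\rangle\ge\mu/16$ for all $i$, then*

$$\|x^+-x^*\|\le C\max_i|r_i-\langle u_i,x^*-x\rangle|,\qquad C=C(n,L,\mu).$$

**Proof.** Since $\langle u_j,d_i\rangle=0$ for $j<i$, we have $\langle u_i,s_n\rangle=r_i$ for all $i$. The distance from $u_i$ to the span of its predecessors is at least $\mu/16$. So the matrix with rows $u_i$ has determinant at least $(\mu/16)^n$ in modulus, and norm at most $2L\sqrt n$. This bounds its inverse. □

**Theorem 3.1.** *Suppose that (4) and (5) hold, and put $\theta:=\mu/(48L)$.*

(a) *Let $\omega(r)=O(r^\gamma)$. For every large $\kappa$ and every sufficiently small $t_0$, successive cycles (A) with $t_{q+1}=\kappa t_q^{1+\gamma}$, started at $\|x^0-x^*\|\le\theta t_0$, give $\|x^q-x^*\|\le\exp(-(1+\gamma)^q)$.*

(b) *For fixed $\kappa\ge2/(\mu\theta)$, cycle (B) with $t=\kappa\|\nabla f(x)\|$ is well defined for $x\neq x^*$ near $x^*$, and $\|x^+-x^*\|=o(\|x-x^*\|)$. If $\omega(r)=O(r^\gamma)$, then $\|x^+-x^*\|=O(\|x-x^*\|^{1+\gamma})$.*

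(c) *Suppose that $f$ is strongly convex near $x^*$ and $\nabla f$ is semismooth at $x^*$. With $\omega$ from Property 2.1(a), the conclusions of (b) hold for cycle (C) with $t=\|\nabla f(x)\|^2$.*

**Proof.** By (4) and (5), every $p$ near $x^*$ satisfies

$$\langle\nabla f(p),p-x^*\rangle\ge\tfrac\mu2\|p-x^*\|^2. \tag{7}$$

Let $e:=\|x-x^*\|\le\theta t$ with $t$ small. Then $t/2\le\|p_i-x^*\|\le2t$, and (7) gives $t\langle\nabla f(p_i),d_i\rangle\ge\mu t^2/8-2L\theta t^2$. Under (A) or (B), it follows that

$$\langle u_i,d_i\rangle\ge\mu/8-3L\theta=\mu/16,\qquad \|u_i\|\le L(1+2\theta)\le2L.$$

Direct substitution gives

$$r_i-\langle u_i,x^*-x\rangle=\begin{cases}E(p_i)/t&\text{under (A)},\\ (E(p_i)-E(x))/t&\text{under (B)}.\end{cases} \tag{8}$$

Lemma 3.1 now yields $\|x^+-x^*\|\le Ct\,\omega(2t)$.

(a) Choose $\kappa\ge1$ so that $Ct\omega(2t)\le\theta\kappa t^{1+\gamma}$ for small $t$, and take $t_0$ small with $\kappa^{1/\gamma}t_0\le\exp(-1)$. By induction, $\|x^q-x^*\|\le\theta t_q$ and $\kappa^{1/\gamma}t_q=(\kappa^{1/\gamma}t_0)^{(1+\gamma)^q}$.

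(b) By (7) and (4), $e\le\theta t$ and $t\le\kappa Le$, so the same estimate applies.

(c) After adjusting $\mu$ and $L$, strong convexity and Lipschitz continuity of $\nabla f$ give the hypotheses of Lemma 3.1. The values of $r_i$ under (B) and (C) differ by at most $2Lt$, and $t\le L^2e^2\le e$. By (8) and Property 2.1(a), $\|x^+-x^*\|\le C(e\,\omega(2e)+e^2)$. □

**Corollary 3.1.** *Let $x^*$ solve (1), and suppose that $\|\phi_{\rm FB}(F(x),G(x))\|\ge c\|x-x^*\|$ near $x^*$ for some $c>0$. Then the cycles of Theorem 3.1(b), applied to (2), converge locally and superlinearly. They converge quadratically if $\nabla F$ and $\nabla G$ are locally Lipschitz.*

**Proof.** The function $\phi_{\rm FB}$ is Lipschitz and strongly semismooth [16]. Semismoothness and strong semismoothness are preserved by composition [8, Section 7.4]. Hence Property 2.1(b) applies. □

No strict complementarity is assumed here. We have not used [5, Lemma 3.3], which asserts that $\|\phi_{\rm FB}\|^2$ is $C^2$ away from the origin. That assertion fails for $n=2$: the function then splits into two scalar ones, and each is not twice differentiable when its own pair of arguments vanishes. The $SC^1$ conclusion of [5] stands, since Lipschitz semialgebraic mappings are semismooth [1].

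We turn to the lower bound. By (8), an evaluation at distance $t$ from $x^*$ imposes one linear condition on $x^*$, with accuracy $t^{1+\gamma}$. We shall show that it reveals little else. While there are fewer than $n$ recent gradients, $x^*$ can be moved orthogonally to them without changing any answer. Randomized methods are handled in the standard way, by choosing $f$ at random. We construct $f$ through its convex conjugate, a device also used in [11].

From now on, $C$ denotes constants that depend only on $n$ and $\gamma$, and $\hat y:=y/\|y\|$. Fix a smooth $\chi:[0,\infty]\to[0,1]$ equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty]$. For $j\ge1$, let $\Lambda_j$ be a maximal $2^{-j}$-separated subset of the unit sphere.

Let $\mathcal B$ be the Banach space of functions $h\in C^1(\mathbb R^n)\cap C^2(\mathbb R^n\setminus\{0\})$ with $h(0)=0$ and finite norm

$$\|h\|_{\mathcal B}:=\|\nabla h(0)\|+\sup_{y\ne0}\|\nabla^2h(y)\|+\sup_{y\ne0}\frac{\|\nabla h(y)-\nabla h(0)-\nabla^2h(y)y\|}{\|y\|^{1+\gamma}}.$$

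We use three countable families of elements of $\mathcal B$, called *atoms*.

**(I)** For $i\ge1$ and each coordinate function $\ell$, take
$$i^{-2}2^{-(1+\gamma)i}\chi(2^i\|y\|)\,\ell(y).$$

**(II)** For $j\ge1$, $c\in\Lambda_j$ and $\nu\in\mathbb Z^n$, take
$$j^{-3}4^{-j}(1+\|\nu\|)^{-n-3}\|y\|^2\,e_\nu(2^j(\hat y-c)),$$
where $e_\nu(x):=\chi(\|x\|/8)\,(\cos+\sin)(\pi\langle\nu,x\rangle/8)$.

**(III)** For each open ball $U$ with rational center $c$ and rational radius $r<\|c\|/2$, take
$$\epsilon_U\,\chi(\|y-c\|/(2r))\,\ell(y),$$
where $\ell$ is $1$ or a coordinate function. The numbers $\epsilon_U>0$ are chosen so that the norms of these atoms are summable.

Denote the atoms by $\varphi_\alpha$. For a coefficient sequence $\xi$, put

$$h_\xi:=\epsilon_0\sum_\alpha\xi_\alpha\varphi_\alpha,\qquad g_\xi(y):=\tfrac12\|y\|^2+h_\xi(y),\qquad f_\xi(x):=\sup_y\{\langle x,y\rangle-g_\xi(y)\}.$$

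Atoms (II) with the same $(j,\nu)$ are summed as one term. Let the $\xi_\alpha$ be independent with density $\frac12e^{-|t|}$, and define

$$\mathcal O:=\{\xi:\|h_\xi\|_{\mathcal B}<1/10\},\qquad \mathcal C:=\{\xi:\|h_\xi\|_{\mathcal B}\le1/20\}.$$

**Lemma 3.2.** *The constant $\epsilon_0>0$ can be fixed so that the following hold.*

(a) *The series converges almost surely, and $\mathbb P(\mathcal C)\ge\frac12$. Moreover, $\|h_b\|_{\mathcal B}\le C\|b\|_1$ for every summable sequence $b$.*

(b) *If $\xi\in\mathcal O$, then $f_\xi\in\mathcal F_\gamma$.*

(c) *Let $\Psi$ be positively homogeneous of degree two and smooth away from $0$. Suppose that it vanishes unless $\|\hat y-c\|\le r$, where $\|c\|=1$ and $0<r\le\frac12$, and that $\|D^l\Psi\|\le Mr^{2-l}$ on the unit sphere for $0\le l\le2n+4$. Then $\Psi=h_b$, where $b$ uses only atoms (II) and $\|b\|_1\le CM\ln^3(1/r)$.*

**Proof.** (a) An atom (I) is linear on $\|y\|\le2^{-i-1}$, and scaling shows that its norm is at most $Ci^{-2}$. For atoms (II), homogeneity leaves only the Hessian term in the norm. For fixed $(j,\nu)$ their supports on the sphere have bounded overlap, so the corresponding term has norm at most

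$$Cj^{-3}(1+\|\nu\|)^{-n-1}\max_{c\in\Lambda_j}|\xi_{j,c,\nu}|.$$

The maximum has expectation at most $1+\ln|\Lambda_j|\le Cj$. Thus the sum of the norms of all terms has finite expectation, and Markov's inequality gives $\epsilon_0$. The last claim holds because the atoms are bounded in $\mathcal B$.

(b) The function $g=g_\xi$ is strongly convex, so $\nabla f_\xi=(\nabla g)^{-1}$, $x^*=\nabla g(0)$ and $\min f_\xi=-g(0)=0$. For $x=\nabla g(y)\ne x^*$, we have $\nabla^2f_\xi(x)=\nabla^2g(y)^{-1}$ and

$$\nabla^2f_\xi(x)(x-x^*)-y=\nabla^2g(y)^{-1}\big[\nabla h_\xi(y)-\nabla h_\xi(0)-\nabla^2h_\xi(y)y\big].$$

Together with $\|y\|\le\frac{10}9\|x-x^*\|$, these identities give (6).

(c) Choose $j$ with $2^{-j-1}<r\le2^{-j}$, and $c'\in\Lambda_j$ within $2^{-j}$ of $c$. Consider

$$x\mapsto4^j\Psi(y)\,\chi\big(2^j\,\big|\|y\|-1\big|\big),\qquad y=c'+2^{-j}x.$$

This function is supported in $\|x\|\le3$, and its derivatives up to order $2n+4$ are bounded by $CM$. Its Fourier coefficients on $[-8,8]^n$ are therefore at most $CM(1+\|\nu\|)^{-2n-4}$. Multiply its Fourier series by $\chi(\|x\|/8)$ and restrict to $\|y\|=1$. This represents $\Psi$ with coefficients $|b_{j,c',\nu}|\le CMj^3(1+\|\nu\|)^{-n-1}$. □

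Fix a deterministic method that never repeats a query, and fix $k\ge0$. For $\xi\in\mathcal O$, its *transcript* $\tau(\xi)$ is the list of pairs $(y_j,t_j)=(\nabla f_\xi(x_j),f_\xi(x_j))$, $j\le k$. Each $x_j$ is a function of the earlier pairs. A list $\tau$ equals $\tau(\xi)$ exactly when

$$\nabla g_\xi(y_j)=x_j,\qquad g_\xi(y_j)=\langle x_j,y_j\rangle-t_j\qquad(j\le k). \tag{9}$$

The next lemma bounds the change in probability caused by a perturbation that preserves the transcript.

**Lemma 3.3.** *Let $b(\tau)$ depend measurably on $\tau$, use only atoms (I) and (II), and satisfy $\|b(\tau)\|_1\le1$. Suppose that $h_{b(\tau)}$ and its gradient vanish at $y_1,\ldots,y_k$. Let $\mathcal A\subset\mathcal O$ be an event on which all $y_j\ne0$ and $\xi-b(\tau(\xi))\in\mathcal O$. Then*

$$\mathbb P(\mathcal A)\le e\,2^{nk}\,\mathbb P(\mathcal A'),\qquad \mathcal A':=\{\xi\in\mathcal O:\xi+b(\tau(\xi))\in\mathcal A\}.$$

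**Proof.** By (9), shifting by $\pm b(\tau)$ within $\mathcal O$ preserves the transcript. The $y_j$ are distinct, since $\nabla f_\xi$ is injective. After a countable Borel partition of the transcripts, we may therefore assume that $y_j\in U_j$ on $\mathcal A$ and $\mathcal A'$, where $U_1,\ldots,U_k$ are fixed balls from (III) whose doubles are disjoint.

Write $\xi=(\xi',\xi'')$, where $\xi''\in\mathbb R^{(n+1)k}$ consists of the coefficients belonging to these balls. On $U_j$, the $j$th block of $\xi''$ adds an arbitrary affine function to $g_{\xi'}$, and the other blocks add nothing. Hence (9) determines $\xi''=T(\xi',\tau)$ uniquely.

Fix $\xi'$ such that $(\xi',\xi'')\in\mathcal O$ for some $\xi''$. Then $\|\nabla^2g_{\xi'}-I\|<1/10$ on each $U_j$. The map $T(\xi',\cdot)$ is block triangular. With the earlier pairs fixed, its $j$th block is an injective $C^1$ function of $(y_j,t_j)\in U_j\times\mathbb R$. The Jacobian of that block has modulus $(\epsilon_0\epsilon_{U_j})^{-n-1}\det\nabla^2g_{\xi'}(y_j)$.

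Let $\pi$ be the density of $\xi''$. Changing variables one block at a time gives

$$\mathbb P(\mathcal A)=\iint 1_{\mathcal A}(\xi',T)\,\pi(T)\prod_{j\le k}\frac{\det\nabla^2g_{\xi'}(y_j)}{(\epsilon_0\epsilon_{U_j})^{n+1}}\;\mathbb P(d\xi')\,d\tau,$$

and likewise for $\mathcal A'$.

For fixed $\tau$, substitute $\xi'+b(\tau)$ for $\xi'$. This leaves $T$ unchanged and turns $1_{\mathcal A}$ into $1_{\mathcal A'}$. The product measure changes by a factor of at most $e^{\|b(\tau)\|_1}\le e$, as is clear on cylinder sets. Each determinant changes by a factor of at most $(11/9)^n\le2^n$. □

We next describe a property that the observed gradients will keep with high probability. Let $Y,Z$ be finite sets of nonzero vectors, and fix $0<\lambda\le\frac12$. For $S\subset Z$, put

$$\|a\|_S^2:=\|a\|^2+\lambda^{-2}\sum_{z\in S}\langle a,\hat z\rangle^2.$$

Call $(Y,Z)$ *$(m,\sigma)$-separated* if, for each $S\subset Z$ with $|S|\le m$, some $a$ satisfies

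$$\|a\|_S\le1,\qquad \langle a,y\rangle=\sigma\quad\text{for all }y\in Y. \tag{10}$$

In the next two lemmas, $(Y,Z)$ is $(m,\sigma)$-separated, $m\ge1$, $|Y|+m\le n$ and $K\ge1$. We also assume that an integer $i$ satisfies

$$\|y\|\le2^{-i-1}\ \ (y\in Y),\qquad \|z\|\ge2^{-i+1}\ \ (z\in Z),\qquad \lambda\le\sigma\le2^{-(1+\gamma)i}. \tag{11}$$

Call a vector *near* if its norm is at most $2^{-i}$, and *far* otherwise.

For $S\subset Z$ with $|S|\le m-1$, let $a$ be the solution of (10) with least $\|a\|_S$. Since $|Y|+|S|<n$, the Gram–Schmidt process gives a unit vector $d\perp Y\cup S$. Define

$$v(y):=\langle a,y\rangle,\qquad w(y):=\max\{\langle u,y\rangle:u\perp Y,\ \|u\|_S\le1\},\qquad \rho(y):=\sqrt{w(y)^2+\lambda^2\|y\|^2}.$$

Then $w^2$ is a quadratic form, $w=0$ on $Y$, and $|\langle d,y\rangle|\le w(y)\le\|y\|$. The *bad sets* associated with $S$ are

$$B(S,1):=\{y\text{ near}:|\sigma-v(y)|>Kw(y)\},\qquad B(S,0):=\{y\text{ far}:|v(y)|>K\rho(y)\}.$$

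**Lemma 3.4.** *Suppose that $y$ lies in no bad set. Then $y\ne0$. Adding $y$ to $Y$ if it is near, and to $Z$ if it is far, produces an $(m-1,\sigma/(3K))$-separated pair.*

**Proof.** The origin belongs to $B(\emptyset,1)$, so $y\neq0$. Fix $S$ with $|S|\le m-1$, and let $u$ attain the maximum defining $w(y)$.

If $y$ is near, there is $t\in[-K,K]$ with $\langle a+tu,y\rangle=\sigma$, and $\|a+tu\|_S\le1+K$.

If $y$ is far, then $|v(y)|\le Kw(y)+K\lambda\|y\|$. So there is $t\in[-K,K]$ with $|\langle a+tu,y\rangle|\le K\lambda\|y\|$, and $\|a+tu\|_{S\cup\{y\}}\le1+2K$.

In both cases $(a+tu)/(3K)$ is the required vector. □

For fixed $S$, define a set of centers by

$$\mathcal N:=\bigcup_j\{c\in\Lambda_j:|v(c)|\ge\lambda,\ 8\le2^j|v(c)|\le32\}.$$

Since $v$ is 1-Lipschitz, this set has two covering properties.

- **(N1)** A unit vector $u$ with $|v(u)|\ge6\lambda$ satisfies $\|u-c\|\le|v(c)|/8$ for some $c\in\mathcal N$. Indeed, take $j$ with $10\le2^j|v(u)|<20$ and a nearest point of $\Lambda_j$.
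- **(N2)** A unit vector $u$ satisfies $\|u-c\|\le|v(c)|/4$ for at most $C$ points $c\in\mathcal N$. Indeed, $2^{-j}$ is then comparable to $|v(u)|$, and $\|u-c\|\le8\cdot2^{-j}$.

The following lemma constructs perturbations that preserve the earlier answers but push a new gradient out of a bad set.

**Lemma 3.5.** *Let $K$ and $2^i$ exceed a sufficiently large constant. Fix $S$ and $\iota\in\{0,1\}$, and put $\delta(y):=\iota\sigma-v(y)$. Then $B(S,\iota)$ is a union of sets $B_c$, $c\in\mathcal N\cup\{0\}$, and there are functions $p_c=h_{b_c}$ such that:*

(a) *$b_c$ uses only atoms (I) and (II), and $\|b_c\|_1\le C\ln^3(1/\lambda)$;*

(b) *$p_c$ and $\nabla p_c$ vanish on $Y\cup Z$;*

(c) *every $y\in B_c$ satisfies $\delta(y)\ne0$ and*
$$|\langle d,y\rangle|\le|\delta(y)|/K,\qquad\|\nabla p_c(y)-\delta(y)d\|\le|\delta(y)|/4;$$

(d) *if $c\ne0$ and $y\in B_c$, then $|\delta(y)|\le C|v(y)|$ and $\|\hat y-c\|\le|v(c)|/8$.*

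**Proof.** (i) We first construct $p_c$. Put

$$\Gamma(y):=\langle d,y\rangle\,v(y)\,\chi\big(3\rho(y)/|v(y)|\big),\qquad\Gamma(0):=0.$$

This function is positively homogeneous of degree two and smooth away from $0$. Write $\rho(y)=\|Ry\|$ with $\|R\|\le\sqrt2$. Then $\Gamma$ is a fixed homogeneous function of $(\langle d,y\rangle,v(y),Ry)$, and $|\langle d,y\rangle|\le\|Ry\|\le|v(y)|/3$ on its support. Hence $\|D^l\Gamma(y)\|\le C|v(y)|^{2-l}$ at nonzero points of the support, for $l\le2n+4$.

For a unit vector $u$ with $|v(u)|\ge\lambda$, put $\beta_u(y):=\chi(2\|\hat y-u\|/|v(u)|)$. On its support, $\frac12|v(u)|\le|v(\hat y)|\le\frac32|v(u)|$.

Let $u_1,\ldots,u_J$ list the vectors $\hat y$, $y\in Y$, together with $c$ if $c\ne0$. Then $J\le n$ and $|v(u_j)|\ge\lambda$. Define

$$\beta:=1-\prod_{j\le J}(1-\beta_{u_j}),\qquad p_c(y):=\sigma\langle d,y\rangle\chi(2^{i-\iota}\|y\|)-\beta(y)\Gamma(y). \tag{12}$$

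The function $\beta\Gamma$ is the sum of the terms $\Gamma\beta_{u_j}\prod_{j'<j}(1-\beta_{u_{j'}})$. Cutoffs whose supports meet have comparable scales. By Leibniz's rule, the $j$th term therefore satisfies the hypotheses of Lemma 3.2(c), with $r=|v(u_j)|/2$ and $M\le C$. The same estimates give

$$\|\nabla(\beta\Gamma)(y)\|\le C_1|v(y)|\quad\text{for all }y, \tag{13}$$

where $C_1$ depends only on $n$.

By (11), the first term of $p_c$ is a combination of atoms (I) whose coefficients have $\ell^1$-norm at most $Ci^2\le C\ln^2(1/\lambda)$. This proves (a).

(ii) Let $y\in Y$. Then $v(y)=\sigma$, $\beta(y)=1$ and $\rho(y)=\lambda\|y\|<\sigma/6$. Thus $p_c$ is the product of $\langle d,\cdot\rangle$ and a smooth factor, and both vanish at $y$.

Let $z\in Z$, and let $a'$ satisfy (10) for $S\cup\{z\}$. Then $a-a'\perp Y$ and $\|a-a'\|_S\le2$, so

$$|v(z)|\le2w(z)+\lambda\|z\|<3\rho(z).$$

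Hence $\Gamma$ vanishes near $z$. By (11), the radial cutoff in (12) vanishes at $z$ together with its gradient. This proves (b).

(iii) On $B(S,\iota)$, the definitions give $\delta(y)\ne0$ and $|\langle d,y\rangle|\le w(y)\le|\delta(y)|/K$. On this set, the first term of $p_c$ has gradient $\iota\sigma d$.

Put $\vartheta:=1/(8C_1+8)$ and

$$B_0:=\{y\in B(S,\iota):|v(y)|<\iota\vartheta\sigma\}.$$

On $B_0$, (13) gives $\|\nabla p_0-\delta d\|\le\sigma/8$, while $|\delta|\ge7\sigma/8$. This proves (c) for $c=0$.

Every other $y\in B(S,\iota)$ satisfies $|\delta(y)|\le(1+1/\vartheta)|v(y)|$. It also satisfies $\rho(y)<|v(y)|/6$. For $\iota=0$ this follows from $K\ge6$. For $\iota=1$ it follows from

$$w(y)\le(1+1/\vartheta)|v(y)|/K,\qquad \lambda\|y\|\le2^{-i}|v(y)|/\vartheta.$$

In particular, $|v(\hat y)|\ge6\lambda$. For $c\in\mathcal N$, let $B_c$ consist of those $y\in B(S,\iota)\setminus B_0$ with $\|\hat y-c\|\le|v(c)|/8$. By (N1) these sets cover $B(S,\iota)\setminus B_0$, and (d) holds.

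Near a point $y\in B_c$, we have $\beta\Gamma=\langle d,\cdot\rangle v$. Thus $\nabla p_c(y)=\delta(y)d-\langle d,y\rangle a$, which completes the proof of (c). □

**Theorem 3.2.** *Let $n\ge1$ and $\gamma\in(0,1]$. Let $f=f_\xi\in\mathcal F_\gamma$, with $\xi$ conditioned on $\mathcal C$. For every $\eta\in(0,1)$ there is $A=A(n,\gamma,\eta)$ such that every first-order method, run on $f$ with an independent seed, satisfies*

$$\|x_k-x^*\|\ge\exp\big(-A(1+\gamma)^{k/n}\big)\quad\text{for all }k\ge1 \tag{14}$$

*with probability at least $1-\eta$.*

**Proof.** By conditioning on the seed, we may assume that the method is deterministic. We may also assume that it never repeats a query. Indeed, a repeated query can be replaced by a fresh one whose answer is ignored, and the right side of (14) decreases with $k$.

(i) Divide the queries into phases of length $n$. Let $D$ be large and put $\lambda_0:=e^{-D}$. For phase $q\ge1$, define the deterministic quantities

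$$i_q:=\lceil\log_2(1/\lambda_{q-1})\rceil,\qquad K_q:=e^{Dq},\qquad \sigma_q:=2^{-(1+\gamma)(i_q+2^n)},\qquad \lambda_q:=\sigma_q(3K_q)^{-n}.$$

Then $\ln(1/\lambda_q)\le(1+\gamma)\ln(1/\lambda_{q-1})+C+nDq$, and so

$$\ln(1/\lambda_q)\le CD(1+\gamma)^q. \tag{15}$$

Suppose that all gradients observed before phase $q$ have norm at least $\lambda_{q-1}$. Put them in $Z$, and begin the phase with

$$Y=\emptyset,\quad m=n,\quad\sigma=\sigma_q,\quad\lambda=\lambda_q,\quad K=K_q,\quad[i^-,i^+]=[i_q,\,i_q+2^n].$$

The pair is $(n,\sigma)$-separated, with $a=0$ in (10).

At each query, let $i$ be the midpoint of $[i^-,i^+]$. Say that the query is *exceptional* if its gradient lies in a bad set. If it is not, update $Y,Z,m,\sigma$ by Lemma 3.4. Then replace $i^+$ by $i$ if the gradient is near, and $i^-$ by $i$ if it is far.

These updates preserve $\|y\|\le2^{-i^+}$ on $Y$ and $\|z\|\ge2^{-i^-}$ on $Z$. Before each query, the length of the interval is a power of two and is at least $2$. So (11) holds, as do $m\ge1$ and $|Y|+m\le n$. Also $K\ge e^D$ and $2^i\ge e^D$, so Lemma 3.5 applies.

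If no query is exceptional, the phase ends with a $(0,\lambda_q)$-separated pair. By (10), the vectors in $Y$ then have norm at least $\lambda_q$. Those in $Z$ have norm at least $2^{-i_q-2^n}\ge\lambda_q$. Hence the next phase can begin.

(ii) We bound the probability that $\xi\in\mathcal C$ and query $k+1$, lying in phase $q$, is the first exceptional one.

Fix $\iota$, and fix the subset of $\{1,\ldots,k\}$ that indexes $S$. The objects in Lemma 3.5 are Borel functions of the transcript of the first $k$ queries. For $c\in\{0\}\cup\bigcup_j\Lambda_j$, let $\mathcal A_c$ be the event that $\xi\in\mathcal C$, the first $k$ queries are not exceptional, and $\nabla f_\xi(x_{k+1})\in B_c$. On transcripts for which $B_c$ is undefined, take $B_c=\emptyset$ and $b_c=0$.

Put $\bar s:=1/(C_2\ln^3(1/\lambda))$, where $C_2$ is a large constant. By Lemmas 3.2(a) and 3.5(a), we may assume $\bar s\|b_c\|_1\le1$ and $\bar s\|p_c\|_{\mathcal B}<1/20$. Apply Lemma 3.3 to $sb_c$, integrate over $s\in[0,\bar s]$, and sum over $c$. This gives

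$$\bar s\sum_c\mathbb P(\mathcal A_c)\le e\,2^{nk}\,\mathbb E\Big[1_{\mathcal O}\sum_c|I_c|\Big],\qquad I_c:=\{s\in[0,\bar s]:\xi+sb_c\in\mathcal A_c\}, \tag{16}$$

where $|I_c|$ denotes Lebesgue measure.

Fix $\xi\in\mathcal O$ and $c$. Whenever $\xi+sb_c\in\mathcal O$, the first $k$ answers and the point $x_{k+1}$ are unchanged. The next gradient $y(s)$ solves

$$\nabla g_\xi(y(s))+s\nabla p_c(y(s))=x_{k+1}.$$

For two such values $s,s'$, we obtain

$$\nabla g_{\xi+s'b_c}(y(s'))-\nabla g_{\xi+s'b_c}(y(s))=(s-s')\nabla p_c(y(s)).$$

Since $\nabla g_{\xi+s'b_c}$ differs from the identity by a $\frac1{10}$-Lipschitz map,

$$\|y(s')-y(s)-(s-s')\nabla p_c(y(s))\|\le\tfrac19|s-s'|\,\|\nabla p_c(y(s))\|. \tag{17}$$

Let $s,s'\in I_c$, labeled so that $|\delta(y(s))|\ge|\delta(y(s'))|$. Taking inner products with $d$ in (17) and using Lemma 3.5(c), we get

$$\Big(\frac34-\frac5{36}\Big)|s-s'|\,|\delta(y(s))|\le|\langle d,y(s')-y(s)\rangle|\le\frac{2|\delta(y(s))|}K.$$

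Therefore $|I_c|\le4/K$.

It remains to count the nonempty sets $I_c$. Let $c\ne0$ and $s\in I_c$. Inequality (17) with $s'=0$, together with Lemma 3.5(c) and (d), gives

$$\|y(0)-y(s)\|\le C\bar s\,|v(y(s))|\le C\bar s\,|v(c)|\,\|y(s)\|.$$

For large $C_2$, it follows that $y(0)\ne0$ and that the direction of $y(0)$ lies within $|v(c)|/4$ of $c$. The vector $y(0)$ does not depend on $c$. By (N2), at most $C$ of the sets $I_c$ are nonempty.

Now (16) yields $\sum_c\mathbb P(\mathcal A_c)\le C2^{nk}\ln^3(1/\lambda_q)/K_q$.

(iii) There are at most $2^{k+1}$ choices of $(S,\iota)$, and $k<nq$. By (15), the probability that $\xi\in\mathcal C$ and some query is exceptional is at most

$$\sum_{q\ge1}C^qD^3e^{-Dq}.$$

For large $D=D(n,\gamma,\eta)$, this is at most $\eta/2$. Since $\mathbb P(\mathcal C)\ge\frac12$, the conditional probability is at most $\eta$.

If no query is exceptional, part (i) gives

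$$\|x_k-x^*\|\ge\tfrac9{10}\|\nabla f(x_k)\|\ge\tfrac9{10}\lambda_{\lceil k/n\rceil}$$

for all $k$. Together with (15), this proves (14). □

Let $N(\varepsilon)$ be the least $k$ for which some first-order method achieves $\|x_k-x^*\|\le\varepsilon$, with probability at least $\frac12$, on every $f\in\mathcal F_\gamma$.

**Theorem 3.3.** *For fixed $n\ge1$ and $\gamma\in(0,1]$,*

$$N(\varepsilon)=n\log_{1+\gamma}\ln(1/\varepsilon)+O(1)\qquad(\varepsilon\to0),$$

*and a deterministic method attains this bound. If an unknown constant is added to $f$, or only gradients are returned, the lower bound remains valid and the upper bound holds with $n+1$ in place of $n$.*

**Proof.** Theorem 3.2 with $\eta=\frac14$ gives $\varepsilon\ge\exp(-A(1+\gamma)^{N(\varepsilon)/n})$, which is the lower bound. It persists when the method receives less information.

On $\mathcal F_\gamma$, the constants of Theorem 3.1 are uniform, since we may take $\mu=8/9$, $L=10/9$ and $\omega(r)=r^\gamma$. By (6), the map $x\mapsto x-\nabla f(x)$ is a contraction with factor $1/9$. Starting from $0$, a bounded number of such steps reaches the neighborhood required in Theorem 3.1. Parts (a) and (c) of that theorem give the two upper bounds. □

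From Theorems 3.1 and 3.2, the best R-order per evaluation on $\mathcal F_\gamma$ is exactly $(1+\gamma)^{1/n}$, which is $2^{1/n}$ in the strongly semismooth case. Letting $\gamma\to0$ shows that no fixed order greater than one is attainable on all strongly convex $SC^1$ functions, although superlinear convergence is.

Finally, for $f\in\mathcal F_\gamma$, the function $\sqrt f$ satisfies the sharpness and semismoothness assumptions of [4] with exponent $1+\gamma$, by (4) and (5). Its oracle is equivalent to that of $f$. Hence the leading term in the evaluation bound of [4, Theorem 2.4] cannot be improved by any first-order method.
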